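# The Price of a Hidden Subspace in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional Bayesian optimization often relies on the objective varying along only a few unknown directions. Djolonga, Krause and Cevher showed that, for smooth nondegenerate objectives in $d$ dimensions, learning these directions adds at most $O(d^7T^{4/5})$ regret over $T$ noisy queries. We determine the optimal regret in the Bayesian version of their model. Here a Matérn-$\nu$ sample path is hidden in a uniformly random subspace of fixed dimension, the domain is the unit ball, and the Gaussian noise level is fixed. For $\log T\le cd$, and up to logarithmic factors, the optimal expected regret is linear until $T=d^{1+\min(\nu,1)}$. After that it is $d\sqrt T$ for $\nu\ge1$, $\sqrt T+d^{(1+\nu)/(2\nu)}T^{1-1/(2\nu)}$ for $1/2<\nu<1$, and $\sqrt T+d^{1+\nu}$ for $\nu\le1/2$. Rough objectives are therefore easier than smooth ones. For $\nu<1$ we also find the optimal dependence on small failure probabilities, and show that a fixed split between subspace learning and optimization can lose a polynomial factor.

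## 1 Introduction

Optimizing a noisy function of many variables requires structure. A popular assumption is that $f(x)=g(Ax)$ for an unknown $k\times d$ matrix $A$ with $k\ll d$. The SI-BO algorithm of Djolonga, Krause and Cevher [1] first estimates the row space of $A$ and then runs GP-UCB inside it. For fixed $k$, noise and confidence, its regret is $O(d^7T^{4/5})$ plus twice the GP-UCB bound for a known subspace. The guarantee requires that $g$ have bounded RKHS norm, Lipschitz second derivatives and a full-rank Hessian at the origin.

How far can this additive price be reduced, and does smoothness help to reduce it? We answer both questions for the generative model in the first experiment of [1], where $g$ is a Matérn sample path and $A$ is random. Put $s=\min(\nu,1)$. On the ball, for $d^{1+s}\le T\le e^{cd}$, the optimal expected regret is as follows, up to logarithmic factors.

| Smoothness | Optimal expected regret |
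|---|---|
| $\nu\ge1$ | $d\sqrt T$ |
| $1/2<\nu<1$ | $\sqrt T+d^{(1+\nu)/(2\nu)}\,T^{1-1/(2\nu)}$ |
| $0<\nu\le1/2$ | $\sqrt T+d^{1+\nu}$ |

The two thresholds have different causes. Below $\nu=1$, small displacements change the function more than linearly, so each query reveals more about $A$. Moreover, an accurate subspace is needed only on the rare paths whose maximizer is near the boundary. The resulting cost has a Pareto tail of index $(1-\nu)/\nu$, truncated by the horizon. Such a tail has finite mean exactly when $\nu<1/2$.

Sample paths do not belong to the RKHS of their own kernel. Our results thus concern the average-case counterpart of the class in [1], and are not worst-case bounds over that class.

**Previous work.** SI-BO builds on subspace recovery from gradient matrices [2, 3]. Regret of order $d\sqrt T$ is known to be optimal, up to logarithms, for linear bandits on the ball [4] and for bandit phase retrieval [5]. The closest work on nonlinear links is by Rajaraman, Han, Jiao and Ramchandran [6]. They treat one index and a known link that is monotone, or even and monotone on $[0,1]$, and they bound the initial period of linear regret. For $|z|^\nu$ with $\nu<1$, their bounds place its length between $d$ and $d^2$. Recent multi-index results [7] concern contextual bandits, where the learner does not choose the input.

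In fixed dimension, Bayesian regret of order about $\sqrt T$ is known for smooth univariate priors [8], for Brownian motion [9] and, with high probability, for Matérn priors with $\nu>2$ [10, 11]. These results do not address a hidden subspace. We prove the fixed-dimensional facts that we need, but our contribution is the joint dependence on $d$ and $T$.

Our contributions are the following.

- We prove matching upper and lower bounds on the expected regret for every fixed $\nu>0$ and $k$ (Theorem 6).
- For $\nu<1$, we show that one algorithm is nearly optimal at all failure probabilities between $1/(dT)$ and an inverse polylogarithm (Theorem 7).
- We show that a fixed split, as used by SI-BO, has expected regret $\tilde\Omega(\min\{T,dT^{s/(1+s)}\})$ (Theorem 8).

All lower bounds assume $\log T\le cd$.

## 2 Background and Problem Statement

**Goal.** Let $D$ and $\mathbb B$ be the closed unit balls of $\mathbb R^d$ and $\mathbb R^k$, with $d>k$. In each of $T\ge2$ rounds, the learner chooses $x_t\in D$ and observes a noisy value $y_t$ of $f(x_t)$. Its regret is $R_T=\sum_t(\max_Df-f(x_t))$.

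**The model.** We assume the following.

1. $f(x)=g(Ax)$, where $A$ is uniform among $k\times d$ matrices with orthonormal rows. Its row space is $V$.
2. $g$ is an independent centered Gaussian process on $\mathbb R^k$ with Matérn covariance $\kappa(|z-z'|)$ and $\kappa(0)=1$. Its spectral density is $\hat\kappa(\omega)\asymp(1+|\omega|)^{-2\nu-k}$, and its RKHS is $\mathcal H$.
3. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$.
4. The learner knows $d$, $T$, $k$, $\kappa$ and $\sigma$.

**Notation.** Constants $c,C$ depend only on $k,\kappa,\sigma$, and $\asymp$ means equality up to such constants. Set
$$s=\min(\nu,1),\qquad \beta=\min(\nu,2),\qquad n_0=d^{1+s},$$
$$N=dT,\qquad \Lambda=\log N,\qquad L=\Lambda^2,\qquad m=\lceil\Lambda^2\rceil,\qquad \iota=N^{-10/s}.$$
We write $a\lesssim b$ for $a\le C\Lambda^Cb$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. We take $N$ larger than a constant throughout. Otherwise the upper bounds hold for any algorithm, and the hypothesis of the lower bounds excludes this case.

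For a $k$-dimensional subspace $V'$ with projector $P$, let $\operatorname{err}(V')=\|A(I-P)\|$. This is the sine of the largest principal angle. It also equals the largest distance from a unit vector of $V'$ to $V$. Finally, let $\operatorname{gap}(z)=\max_{\mathbb B}g-g(z)$.

## 3 The Lazy-SI Algorithm

Lazy-SI alternates between refining the subspace and searching inside it. For rough kernels, it stops refining once it can certify that the current subspace contains a maximizer.

Let $\rho_j=4^{-j}$. Let $J$ be the least $j\ge1$ with $\rho_j^{2s}\le n_0/T$, and $I$ the least $i$ with $4^{-\beta i}\le T^{-1/2}$. All steps stop when the horizon is reached.

> **Algorithm 1** (Lazy-SI)
>
> 1. Choose seed directions $\mathcal U$, and any $k$-dimensional subspace $V_0$.
> 2. For $j=1,\dots,J$:
>    - Set $V_j=\text{Refine}(V_{j-1},2^{-(j-1)})$.
>    - Start a new search on $V_j$ and run levels $0,\dots,\lfloor js/\beta\rfloor$.
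>    - If $\nu<1$ and no surviving cell meets the unit sphere, *commit*: continue this search through level $I$ and leave the loop.
> 3. Play a surviving representative in all remaining rounds.

**Subspace learning.** Refine receives a subspace with projector $P$ and an error bound $\theta$. Put $S=\theta P+(I-P)$ and $\tau=\Lambda^{-3}$. For $\xi$ uniform on the unit sphere of $\mathbb R^d$, define
$$b(x)=\sqrt d\;\mathbb E_\xi[f(x+\tau S\xi)\,\xi].\tag{1}$$
At each center $x=iu/(2m)$, with $u\in\mathcal U$ and $1\le i\le m$, Refine estimates $b(x)$ by an empirical average. The sample size is specified in Appendix B.1. It collects these estimates as columns, computes the span $\hat U$ of the top $k$ left singular vectors, and returns $S^{-1}\hat U$.

This combines the gradient matrix of [1–3], the spherical estimator of [12], and the iterated rescaling of structure-adaptive estimation [13].

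**Seeds.** For $\nu\le1$, $\mathcal U$ consists of $m$ independent uniform unit vectors. For $\nu>1$, estimate $b(0)$, with $S=I$, from fresh batches of size $n=1,2,4,\dots$. Stop when the estimate satisfies $|\hat b|\ge2e_n$, where $e_n=\Lambda^4\sqrt{d/n}$, and set $\mathcal U=\{\hat b/|\hat b|\}$.

**Searching a subspace.** Let the rows of $\hat A$ be an orthonormal basis of the subspace, and put $\hat g(z)=f(\hat A^{\mathsf T}z)$. We apply successive elimination [14] on nested partitions of $\mathbb B$.

The cells of level $i$ are the nonempty intersections of $\mathbb B$ with half-open grid cubes of diameter $4^{-i}$. Each cell has a representative, chosen on the unit sphere if the cell meets it. All cells of level $0$ are active. At later levels, the children of the survivors are active.

Put $\epsilon_i=2L4^{-\beta i}$ and $w_n=\Lambda/\sqrt n$. Pass $n$ of level $i$ samples every remaining representative once. It then discards those whose empirical mean trails the best by more than $2w_n+\epsilon_i$. The level ends after the first pass with $w_n\le\epsilon_i$.

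## 4 Theoretical Analysis

**Overview.** At subspace error $\theta$, a probe orthogonal to the estimate moves $Ax$ by about $\theta/\sqrt d$. It therefore carries about $(\theta^2/d)^s$ units of information. Halving the error requires about $d$ units, or $n_0\theta^{-2s}$ probes. The error hides only a boundary layer of width $\theta^2$, and that layer matters with probability about $\theta^{2(1-s)}$. The lemmas below make these statements precise. All proofs are in the appendix.

**Sample paths.**

**Lemma 1.** *Outside a negligible event, the following hold for all $h\ge\iota$ and all $z,z'\in\mathbb B$ with $|z-z'|\le h$:*
$$|g(z)|\le L,\qquad |g(z)-g(z')|\le Lh^s.$$
*If $\nu>1$, then also $g\in C^1$, $|\nabla g(z)|\le L$ and $|\nabla g(z)-\nabla g(z')|\le Lh^{\beta-1}$.*

We call such paths *regular*. Let $K(\epsilon)$ be the least number of balls of radius $\epsilon^{1/\beta}$ that cover $\{z\in\mathbb B:\operatorname{gap}(z)\le\epsilon\}$. Counts of this kind were used for Brownian motion in [15].

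**Lemma 2.** *For $\epsilon\ge1/N$ we have $\mathbb EK(\epsilon)\lesssim1$. If $\nu\le2$, then $K(\epsilon)\lesssim1$ outside a negligible event.*

**Effects of the boundary.** The loss from removing a layer of width $r\in[0,1]$ is
$$\Delta(r)=\max_{\mathbb B}g-\max_{(1-r)\mathbb B}g.$$

**Lemma 3.**

*(a) $\mathbb E\Delta(r)\asymp r$.*

*(b) Let $\nu<1$ and $\epsilon\ge1/N$. The probability that some $z\in\mathbb B$ has $|z|\ge1-\epsilon^{1/\nu}$ and $\operatorname{gap}(z)\le\epsilon$ is $\lesssim\epsilon^{1/\nu-1}$.*

*(c) There is $\mu\gtrsim1$ such that, for every $\rho\in[N^{-5/s},1]$, the event*
$$G_\rho=\{\Delta(r)\ge\mu r^s\text{ for all }r\in[\rho,1]\}$$
*has probability $\gtrsim\rho^{1-s}$.*

The exponent $1-\nu$, and the idea of extracting it from an expected maximum, go back to Molchan's work on fractional Brownian motion [16].

**The cost of learning the subspace.**

**Lemma 4.** *Let $T\ge n_0$. Outside a negligible event, every subspace computed by Lazy-SI satisfies $\operatorname{err}(V_j)\le2^{-j}$. The $j$-th refinement uses $\lesssim n_0\rho_j^{-s}$ queries. The seeds use no queries if $\nu\le1$, and $\lesssim d\sqrt T$ queries in expectation if $\nu>1$.*

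Roughness is known to give faster-than-parametric rates in other estimation problems, such as point-impact regression [17].

For the converse, fix $\theta\in(0,1]$ and generate the prior as
$$A=\big[\sqrt{1-\theta^2}\,I_k,\ \theta W\big]\,O.\tag{2}$$
Here $O$ is a uniform orthogonal matrix, and $W$ is an independent uniform $k\times(d-k)$ matrix with orthonormal rows. Write $Ox=(p,q)$ with $p\in\mathbb R^k$.

**Lemma 5.** *There are a constant $C_0$ and a number $\bar n\gtrsim n_0$ such that the following holds for $d\ge C_0\log T$. Fix $\theta$, $O$ and a regular $g$, and reveal them to the learner. Suppose it makes at most $T$ queries, always obeys*
$$\sum_t|q_t|^{2s}\le\bar n\,\theta^{-2s},\tag{3}$$
*and then names at most $k$ further vectors in $\mathbb R^{d-k}$. With probability at least $3/4$, all the $q_t$ and all the named vectors satisfy $|Wq|\le|q|/(2\sqrt k)$.*

**Regret bounds.** Define
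$$\mathcal R=\begin{cases}T,&T<n_0,\\ \sqrt T+n_0\,(T/n_0)^{\max\{0,\,1-1/(2s)\}},&T\ge n_0.\end{cases}$$

**Theorem 6.** *For every $\nu>0$, Lazy-SI satisfies $\mathbb ER_T\lesssim\mathcal R$. If $d\ge C_0\log T$, every algorithm satisfies $\mathbb ER_T\gtrsim\mathcal R$.*

The guarantees in [1] hold with probability $1-\delta$. For $\nu<1$, the corresponding optimal quantity is
$$\mathcal Q(\delta)=\min\Big\{T,\ \sqrt{n_0T},\ \sqrt T+n_0\,\delta^{-\nu/(1-\nu)}\Big\}.$$

**Theorem 7.** *Let $\nu<1$. For each $\delta\in[1/N,1/2]$, Lazy-SI satisfies $R_T\lesssim\mathcal Q(\delta)$ with probability at least $1-\delta$, without knowing $\delta$. There is a constant $C_1$ such that, if $d\ge C_0\log T$ and $0<\delta\le\Lambda^{-C_1}$, every algorithm has $R_T\gtrsim\mathcal Q(\delta)$ with probability greater than $\delta$.*

**Fixing the split in advance.**

**Theorem 8.** *Let $d\ge C_0\log T$. Any procedure that makes a fixed number $1\le n\le T$ of possibly adaptive queries and returns a $k$-dimensional subspace $\hat V$ has*
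$$\bar\eta:=\mathbb E\Big[\max_Df-\max_{D\cap\hat V}f\Big]\gtrsim\min\{1,n_0/n\}^{1/s}.$$
*Consequently $n+(T-n)\bar\eta\gtrsim\min\{T,dT^{s/(1+s)}\}$. The same lower bound holds for $\mathbb ER_T$ if, as in SI-BO, the first $n$ queries are nonadaptive and all later queries lie in $\hat V$.*

For example, take $\nu=1/2$ and $T=d^3$. The optimal expected regret is $\tilde\Theta(d^{3/2})$, whereas such a fixed split incurs $\tilde\Omega(d^2)$.

## 5 Conclusion

Under a smooth Matérn prior on the ball, the optimal regret with a hidden subspace is $\tilde\Theta(\min\{T,d\sqrt T\})$ for $\log T\le cd$. Roughness lowers this price. For $\nu\le1/2$, it becomes a one-time cost of $d^{1+\nu}$, up to logarithms. We have not optimized the logarithmic factors, whose exponents depend on $k$ and $\nu$. Other domains and vanishing noise are not treated here.

# Appendix

## A Sample Paths and the Boundary

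### A.1 Background

We use three standard facts about centered Gaussian processes [18].

- *Dudley:* the expected supremum is at most a constant times the entropy integral.
- *Borell–TIS:* the supremum exceeds its mean by $u$ with probability at most $e^{-u^2/(2v)}$, where $v$ is the largest variance.
- *Sudakov–Fernique:* increasing all increment variances cannot decrease the expected supremum.

A continuous Gaussian process with nondegenerate increments almost surely has a unique maximizer on a compact set [19, Lemma 2.6]. We denote that of $g$ on $\mathbb B$ by $z^*$.

A union of $N^C$ uniformly negligible events is negligible. By Cauchy–Schwarz, a negligible event contributes negligibly to the expectation of any variable with polynomially bounded second moment. This covers $R_T\le2T\sup_{\mathbb B}|g|$.

If $\|\phi\|_{\mathcal H}\le1/L$, then every measurable set $E$ of paths satisfies
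$$\mathbb P(g+\phi\in E)\le3\,\mathbb P(g\in E)+e^{-L^2/8}.\tag{4}$$
Indeed, put $a=\|\phi\|_{\mathcal H}$. By the Cameron–Martin formula, the log likelihood ratio is $\mathcal N(a^2/2,a^2)$ under the shifted law. It exceeds $1$ with probability at most $e^{-L^2/8}$.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $\frac12\mathbb B$ and is supported in $\mathbb B$. Put $\chi_{z,r}=\chi((\cdot-z)/r)$. The squared RKHS norm is a constant times $\int|\hat\phi|^2/\hat\kappa$, so a change of variables gives
$$\|\chi_{z,r}\|_{\mathcal H}\le Cr^{-\nu}\qquad(0<r\le1).\tag{5}$$
We write $\mathbb B(z,r)$ for the closed ball of radius $r$ around $z$.

### A.2 Proof of Lemma 1

Integrating $\min\{1,t^2|\omega|^2\}$ against $\hat\kappa$ shows that increments of $g$ at distance $t\le2$ have standard deviation at most $Ct^s\sqrt{\log(4/t)}$. For $\nu>1$, the same calculation bounds those of the mean-square gradient by $Ct^{\beta-1}\sqrt{\log(4/t)}$. In particular, $g$ then has a $C^1$ version.

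For $\iota\le h\le2$, consider $g(z)-g(z')$ on the pairs with $|z-z'|\le 2h$. Its standard deviations are at most $Ch^s\sqrt\Lambda$, and its covering numbers are polynomial. Dudley's bound gives an expected supremum of at most $Ch^s\Lambda$. By Borell–TIS, the supremum exceeds $Lh^s$ with probability at most $e^{-c\Lambda^3}$. Take a union bound over $h=\iota,2\iota,4\iota,\dots$. The same argument applies to $g$, to $\nabla g$ and to the increments of $\nabla g$. ∎

### A.3 Proof of Lemma 2

*Case $\nu\le2$.* Put $r=(CmL\epsilon)^{1/\nu}$ with $C$ large. If $r>1$, the claim is trivial. Otherwise cover $\mathbb B$ by $O(r^{-k})$ balls $\mathbb B(z_a,r/2)$ whose centers lie in $\mathbb B$ and are $r/2$-separated. Split the centers into $O(1)$ classes, within each of which the balls $\mathbb B(z_a,r)$ are disjoint.

Fix a class. Call $a$ *good* if $\mathbb B\cap\mathbb B(z_a,r/2)$ contains a point of gap at most $\epsilon$, and let $X$ count the good indices. The *score* of $a$ is the maximum of the path on $\mathbb B\cap\mathbb B(z_a,r)$. For a set $\mathcal S$ of $m$ indices, let $E_{\mathcal S}$ be the set of paths for which every score in $\mathcal S$ strictly exceeds every other score in the class. These sets are disjoint.

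If all indices in $\mathcal S$ are good, then
$$g+2\epsilon\sum_{a\in\mathcal S}\chi_{z_a,r}\in E_{\mathcal S},$$
because exactly their scores rise above $\max_{\mathbb B}g$. The shift has norm at most $1/L$ by (5). Summing (4) over the at most $e^{C\Lambda^3}$ sets $\mathcal S$ gives
$$\mathbb E\binom Xm\le3+e^{C\Lambda^3-\Lambda^4/8}\le4.$$
Hence $\mathbb P(X\ge2m)\le4\cdot2^{-m}$, which is negligible. A ball of radius $r/2$ is covered by $\lesssim1$ balls of radius $\epsilon^{1/\nu}$. Since $K(\epsilon)\le N^C$ always, both claims follow.

*Case $\nu>2$.* We may assume $\epsilon\le1$. Take a maximal $\sqrt\epsilon$-separated set $\{z_a\}$ in $\mathbb B$. The function $\phi_a=\kappa(|\cdot-z_a|)/L$ has norm $1/L$, and $1-\kappa(t)\asymp t^2$ on $[0,2]$.

Suppose $\mathbb B\cap\mathbb B(z_a,\sqrt\epsilon)$ contains a point of gap at most $\epsilon$. Then every maximizer $z$ of $g+\phi_a$ satisfies $(1-\kappa(|z-z_a|))/L\le C\epsilon$, so $|z-z_a|\le C\sqrt{L\epsilon}$. By (4),
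$$\mathbb EK(\epsilon)\le1+3\sum_a\mathbb P\big(|z^*-z_a|\le C\sqrt{L\epsilon}\big)\le CL^{k/2}.\qquad∎$$

### A.4 Proof of Lemma 3

**(a)** Let $\psi=1-\kappa$. Up to a rescaling of $t$, $\psi'(t)$ is a positive multiple of $t^\nu\mathcal K_{\nu-1}(t)>0$, where $\mathcal K$ is the modified Bessel function of the second kind. As $t\to0$, this is asymptotic to a multiple of $t^{2\nu-1}$, $t\log(1/t)$ or $t$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

Thus $t\psi'(t)/\psi(t)\to2s$, and this ratio lies in some interval $[c,C]$ for $t\in(0,2]$. Integrating gives $u^C\psi(t)\le\psi(ut)\le u^c\psi(t)$ for $0<u\le1$. Sudakov–Fernique, applied to $z\mapsto g(uz)$, yields
$$u^{C/2}\,\mathbb E\max_{\mathbb B}g\le\mathbb E\max_{u\mathbb B}g\le u^{c/2}\,\mathbb E\max_{\mathbb B}g.$$
Since $\mathbb E\max_{\mathbb B}g$ is a positive constant, taking $u=1-r$ proves (a).

**(b)** Put $r=(CL\epsilon)^{1/\nu}$. We may assume $r\le1/2$, as the claim is otherwise trivial. Cover the layer in question by balls $\mathbb B(z_a,r/2)$ with $r/2$-separated centers in the layer.

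Suppose such a ball contains a point of $\mathbb B$ with gap at most $\epsilon$. The shift $2\epsilon\chi_{z_a,r}$ vanishes on $(1-2r)\mathbb B$ and raises the maximum by at least $\epsilon$. The shifted path therefore has $\Delta(2r)\ge\epsilon$, and all its maximizers lie in $\mathbb B(z_a,r)$.

The balls $\mathbb B(z_a,r)$ have bounded overlap. By (4), the probability we want is at most $C\,\mathbb P(\Delta(2r)\ge\epsilon)$ plus a negligible term. Part (a) and Markov's inequality bound this by $Cr/\epsilon\lesssim\epsilon^{1/\nu-1}$.

**(c)** First let $\nu>1$. Choose $C$ with $\mathbb P(\sup_{\mathbb B}|\nabla g|\le C)\ge1/2$, and a smooth compactly supported $\phi$ equal to $(C+1)z_1$ on $\mathbb B$. The laws of $g$ and $g+\phi$ are equivalent, so $\partial_1g\ge1$ on $\mathbb B$ with positive constant probability. On that event, moving any point of $(1-r)\mathbb B$ by $re_1$ gains at least $r$. Hence $\Delta(r)\ge r$ for all $r$.

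Now let $\nu\le1$. Put $\rho'=\rho/4$ and $p_*=\mathbb P(|z^*|>1-\rho')$. The variable $\Delta(\rho')$ vanishes unless $|z^*|>1-\rho'$, and it is at most $L\rho'^\nu$ on regular paths. Part (a) therefore gives $p_*\gtrsim\rho^{1-\nu}$.

Fix $r\in[\rho,1]$. Partition $\{1-\rho'<|z|\le1\}$ into $O(r^{-k})$ Borel sets $Q$ of diameter at most $r/4$. For each $Q$, choose $z_Q\in Q$ and put
$$\phi=\mu'r^\nu\chi_{z_Q,r/2},\qquad\mu'=c/(mL).$$
For small $c$ we have $\|m\phi\|_{\mathcal H}\le1/L$. The function $\phi$ attains its maximum everywhere on $Q$ and vanishes on $(1-r)\mathbb B$.

Let $E_j$ be the set of paths that have a unique maximizer, lying in $Q$, and satisfy
$$j\le\Delta(r)/(\mu'r^\nu)<j+1.$$
If $g\in E_0$, adding $j\phi$ preserves the maximizer and raises $\Delta(r)$ by exactly $j\mu'r^\nu$. Hence $g+j\phi\in E_j$. The $E_j$ are disjoint. Averaging (4) over $j=1,\dots,m$ and summing over $Q$ gives
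$$\mathbb P\big(|z^*|>1-\rho',\ \Delta(r)<\mu'r^\nu\big)\le3p_*/m+\text{negligible}.$$

Apply this to the $O(\Lambda)$ values $r=\rho,2\rho,4\rho,\dots\le1$. As $m\ge\Lambda^2$, with probability at least $p_*/3$ we have $\Delta(r)\ge\mu'r^\nu$ at all of them. Since $\Delta$ is nondecreasing, $G_\rho$ then holds with $\mu=\mu'/2$. ∎

## B Upper Bounds

### B.1 Proof of Lemma 4

**The population vectors.** Suppose $\|A(I-P)\|\le\theta$. Then
$$AS^2A^{\mathsf T}=\theta^2I+(1-\theta^2)A(I-P)A^{\mathsf T}$$
has eigenvalues in $[\theta^2,2\theta^2]$. We can thus write $AS=\theta\Gamma\tilde A$, where $\Gamma$ is symmetric, $I\preceq\Gamma\preceq\sqrt2I$, and $\tilde A$ has orthonormal rows spanning $SV$.

Put $\lambda=\tau\theta/\sqrt d$ and $\zeta=\sqrt d\,\tilde A\xi$. Given $\zeta$, the component of $\xi$ in $\ker\tilde A$ has mean zero. Therefore
$$b(x)=\tilde A^{\mathsf T}\,\mathbb E_\zeta[g(Ax+\lambda\Gamma\zeta)\,\zeta].\tag{6}$$
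The law of $\zeta$ is symmetric and depends only on $d$ and $k$. It satisfies $|\zeta|\le\sqrt d$, $\mathbb E\zeta\zeta^{\mathsf T}=I$ and $\mathbb E\langle v,\zeta\rangle^4\le3|v|^4$.

**Nondegeneracy.** Let $a_0=1/(2\sqrt d)$ if $\nu\le1$, and $a_0=1/2$ otherwise. Fix one of the values $\theta$ used by the algorithm, a matrix $\Gamma$ as above, a unit vector $v$, and a vector $w$ with $a_0\le2m|w|\le1$. Consider the Gaussian variables
$$X_i=\mathbb E_\zeta[g(iw+\lambda\Gamma\zeta)\langle v,\zeta\rangle],\qquad i=1,\dots,m.$$
For $t\in\mathbb R^m$, the spectral representation gives
$$\operatorname{Var}\Big(\sum_jt_jX_j\Big)=\int\Big|\sum_jt_je^{\mathrm ij\langle\omega,w\rangle}\Big|^2H(\omega)^2\,\hat\kappa(\omega)\,d\omega,$$
where
$$H(\omega)=\mathbb E[\sin(\lambda\langle\Gamma\omega,\zeta\rangle)\langle v,\zeta\rangle]=\lambda\langle\omega,\Gamma v\rangle+O(\lambda^3|\omega|^3).$$

Let $c_1$ be a small constant. Put $\ell=c_1/\lambda$ if $\nu\le1$, and $\ell=8\pi m$ otherwise. For large $N$, both choices satisfy $\ell|w|\ge2\pi$ and $\lambda\ell\le c_1$.

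Restrict the integral to a cube of side $\ell$, with one edge parallel to $w$, centered at $\sqrt k\,\ell\,\Gamma v/|\Gamma v|$. On this cube $\langle\omega,\Gamma v\rangle\ge\ell/2$ and $|\omega|\le2\sqrt k\,\ell$. So $H\ge\lambda\ell/4$ and $\hat\kappa\ge c\ell^{-2\nu-k}$ there. Whole periods of the trigonometric sum fill at least half of the edge parallel to $w$. By Parseval's identity, its squared modulus has integral at least $\ell^k|t|^2/2$ over the cube. Hence
$$\operatorname{Cov}(X)\succeq(4\gamma)^2I,\qquad\gamma:=c\lambda\ell^{1-\nu}\gtrsim(\theta/\sqrt d)^s.\tag{7}$$
Bounding the Gaussian density gives $\mathbb P(\max_i|X_i|\le2\gamma)\le(2\pi)^{-m/2}$, which is negligible.

The parameters that arise in the algorithm depend on $g$, so we need this bound uniformly. Take a union bound over $\theta$ and over an $\iota/(2m)$-net of the admissible $(w,\Gamma,v)$. The net has $N^{O(1)}$ points. On regular paths, rounding to it changes each $X_i$ by at most $2L\iota^s$. This is less than $\gamma$, because $\theta^s\ge T^{-1/4}/2$. Thus, outside a negligible event,
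$$\max_i|X_i|\ge\gamma\quad\text{for all admissible }(\theta,w,\Gamma,v).\tag{8}$$

**Estimation error.** Condition on a regular $g$, on $A$ and on the past. The estimate of (1) from $n$ fresh queries is $\frac{\sqrt d}{n}\sum_ty_t\xi_t$. The noiseless part of each $y_t\xi_t$ has norm at most $L$. Given the $\xi_t$, the average of the noise parts is Gaussian with total variance $\sigma^2/n$. The bounded-differences inequality and Gaussian concentration show that the estimation error is at most $e_n=\Lambda^4\sqrt{d/n}$, outside a negligible event.

**Seeds.** We claim that some $u\in\mathcal U$ has $|Au|\ge a_0$. For $\nu\le1$, the Paley–Zygmund inequality shows that each seed succeeds with probability at least $3/16$. The probability that all fail is negligible.

For $\nu>1$ we have $b(0)\in V$. The stopping rule therefore puts $u$ within distance $1/2$ of $V$, so $|Au|\ge1/2$. By (7) and stationarity, a coordinate of $Ab(0)$ is a centered Gaussian with standard deviation $\gtrsim d^{-1/2}$. Apart from estimation failures, the batch of size $2n$ is started only if $|b(0)|<3e_n$. This has probability $\lesssim d/\sqrt n$. Summing over dyadic $n\le T$ gives an expected cost $\lesssim d\sqrt T$.

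**Halving the error.** Let $Y$ be the matrix whose columns are the vectors $b(x)$ at the centers. Apply (6) and (8) with $w=Au/(2m)$ for a successful seed $u$. The column space of $Y$ is $SV$, and its $k$-th singular value is at least $\gamma$.

There are at most $m^2$ columns. Refine uses, for each column, the least $n$ with $me_n\le\gamma/10$. This costs $\lesssim d/\gamma^2\lesssim n_0\theta^{-2s}$ queries in total and ensures $\|\hat Y-Y\|\le\gamma/10$.

A unit vector $y\in\hat U$ equals $\hat Yt$ for some $|t|\le10/(9\gamma)$. So $y=Sv+e$, with $v\in V$ and $|e|\le1/9$. Since $|Sv|\le\sqrt2\,\theta|v|$, we get $|v|\ge8/(9\sqrt2\,\theta)$. Now
$$S^{-1}y=v+\theta^{-1}Pe+(I-P)e.$$
Its distance from $V$ is at most $2|e|\le2/9$. Its norm is at least $|v|-|e|/\theta\ge4/(9\theta)$. Hence $\operatorname{err}(S^{-1}\hat U)\le\theta/2$. Induction from $\theta=1$ proves the lemma. ∎

### B.2 Upper bounds in Theorems 6 and 7

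If $T<n_0$, use $R_T\le2LT$ on regular paths. Assume $T\ge n_0$. Then
$$4^{-s}\sqrt{n_0/T}\le\rho_J^s\le\sqrt{n_0/T},\tag{9}$$
every level that is run has index at most $I$, and $I,J=O(\Lambda)$.

We work on the event that $g$ is regular, Lemma 4 holds, and every empirical mean after pass $n$ is accurate to $w_n$. Its complement is negligible.

In stage $j$ we have $\hat g(z)=g(Mz)$, where $M=A\hat A^{\mathsf T}$ has singular values in $[1-\rho_j,1]$. Therefore
$$\eta:=\max_{\mathbb B}g-\max_{\mathbb B}\hat g\le\Delta(\rho_j)\le L\rho_j^s.$$
In particular, $\eta\le\epsilon_i$ for all $i\le js/\beta$.

**The best cell survives.** An active representative whose value is within $\epsilon_i$ of $\max\hat g$ is never discarded at level $i$. Let $\hat z$ maximize $\hat g$, and let $z$ represent its level-$i$ cell. We check that $\hat g(\hat z)-\hat g(z)\le\epsilon_i$.

For $\nu\le1$ this is Lemma 1. For $\nu>1$, the first-order Taylor remainder is at most $L4^{-\beta i}$. If $\hat z$ is interior, the linear term vanishes. Otherwise $\nabla\hat g(\hat z)=a\hat z$ with $0\le a\le L$, and $|z|=1$. The linear term then has size $a|z-\hat z|^2/2\le L4^{-\beta i}$.

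So the cell of $\hat z$ always survives. Consequently, whenever $\eta\le\epsilon_i$, every representative $z$ that survives pass $n$ satisfies
$$\operatorname{gap}(Mz)\le4w_n+3\epsilon_i.\tag{10}$$
At the end of the level, this is at most $7\epsilon_i$.

**Committing is safe.** Let $\nu<1$ and suppose $z^*\notin M\mathbb B$. The segment from $0$ to $z^*$ leaves $M\mathbb B$ at a point $Mz$ with $|z|=1$ and $|Mz-z^*|\le\rho_j$. For $i\le j$, the representative $z'$ of the level-$i$ cell of $z$ has $|Mz'-z^*|\le2\cdot4^{-i}$, so $\operatorname{gap}(Mz')\le\epsilon_i$. These cells all survive, and the algorithm does not commit.

Thus committing implies $\eta=0$. It follows that $\eta\le\epsilon_i$ at every level that is run.

**The cost of searching.** By (10), each active cell at level $i$ contributes regret at most
$$2L+7\sum_{n:\,w_n>\epsilon_i}w_n\le2L+14\Lambda^2/\epsilon_i\lesssim\sqrt T.$$
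Since $\|M^{-1}\|\le4/3$, the preimage of a ball of radius $(7\epsilon_i)^{1/\beta}$ meets $\lesssim1$ cells of level $i$. There are therefore $\lesssim K(7\epsilon_i)$ survivors, each with at most $4^k$ children. All searches together cost $\lesssim\bar K\sqrt T$, where $\bar K=1+\sum_{i\le I}K(7\epsilon_i)$.

**Summing up.** Let $j^*$ be the last stage entered, or $0$ if there is none. The final step costs $\lesssim\sqrt T$ after a commitment. Otherwise, if it is reached, $j^*=J$ and it costs $\lesssim T\rho_J^s\le n_0\rho_J^{-s}$. Each seed or refinement query costs at most $2L$. Writing $n_{\rm seed}$ for the number of seed queries,
$$R_T\lesssim n_{\rm seed}+\bar K\sqrt T+n_0\rho_{j^*}^{-s}.\tag{11}$$
For $\nu\ge1$, Lemmas 2 and 4 and (9) give $\mathbb ER_T\lesssim d\sqrt T$.

Let $\nu<1$. If $j^*>j$, some survivor of level $j$ in stage $j$ has its representative $z$ on the sphere. Then $|Mz|\ge1-\rho_j$ and $\operatorname{gap}(Mz)\le14L\rho_j^\nu$. Lemma 3(b) gives
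$$\mathbb P(j^*>j)\lesssim\rho_j^{1-\nu}.\tag{12}$$
Hence
$$\mathbb E\rho_{j^*}^{-\nu}\lesssim\sum_{j=0}^J\rho_j^{1-2\nu}\lesssim\max\{1,\rho_J^{1-2\nu}\}.$$
Together with (9), (11) and Lemma 2, this proves the upper bound in Theorem 6.

For Theorem 7, Lemma 2 gives $\bar K\lesssim1$ outside a negligible event. Choose the first $j$ for which the bound in (12) is at most $\delta/2$. With probability at least $1-\delta$, (11) holds with $\bar K\lesssim1$ and $j^*\le\min\{j,J\}$. Then
$$R_T\lesssim\sqrt T+\min\{n_0\delta^{-\nu/(1-\nu)},\sqrt{n_0T}\}\lesssim\mathcal Q(\delta).\qquad∎$$

## C Lower Bounds

### C.1 Proof of Lemma 5

We compress the dependence of the observations on $W$ into a short list of corrections. This borrows the mistake-bound method of query release [20] and the description-length method of adaptive data analysis [21].

Condition on the learner's internal randomness. Pad its run to $T$ rounds by querying $0$. All queries and named vectors are then functions of the transcript $y\in\mathbb R^T$.

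Let $\mathcal E$ be the set of pairs $(W,y)$ for which the conclusion fails. A violation forces $|\langle W_i,q\rangle|>|q|/(2k)$ for some row $W_i$. For each *fixed* $y$, the spherical cap bound gives
$$\mathbb P_W\big((W,y)\in\mathcal E\big)\le2k(T+k)\,e^{-(d-k)/(8k^2)}\le e^{-c_0d},\tag{13}$$
with $c_0=1/(16k^2)$, provided $C_0$ is large.

**Corrections.** Put $\alpha^2=4k\log(2kT+1)/(c_0d)$ and start with $\hat W=0$. Before observation $t$, if $q_t\ne0$, let $\bar q=q_t/|q_t|$. While some row satisfies $|\langle W_i-\hat W_i,\bar q\rangle|>\alpha$, take the first such row and add $\pm\alpha\bar q$ to $\hat W_i$, with the sign of that inner product. Call the resulting matrix $\hat W^{(t)}$. It satisfies
$$|(W-\hat W^{(t)})q_t|\le\sqrt k\,\alpha|q_t|.$$

Each correction decreases $\|W-\hat W\|_F^2$ by at least $\alpha^2$, so there are at most $k/\alpha^2$ corrections in total. Record their rounds, rows and signs in a list $\mathcal L(W,y)$. The number of possible lists is at most
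$$(2kT+1)^{k/\alpha^2}=e^{c_0d/4}.$$

**Reference laws.** Extend $g$ from $\mathbb B$ to $\mathbb R^k$ by composing with the projection onto $\mathbb B$. For each list $\mathcal L$, define a transcript density $Q_{\mathcal L}$ as follows. Run the learner, apply the listed corrections to its own queries, and draw
$$y_t\sim\mathcal N\Big(g\big(\sqrt{1-\theta^2}\,p_t+\theta\hat W^{(t)}q_t\big),\ \sigma^2\Big).$$
This density does not depend on $W$.

Let $P_W$ be the true density. Let $a_t$ be the true mean in round $t$ minus the reference mean for the list $\mathcal L(W,y)$. Then $a_t$ depends only on $W$ and $y_1,\dots,y_{t-1}$. Regularity gives
$$|a_t|\le L(\sqrt k\,\theta\alpha|q_t|)^s+L\iota^s.$$
Set $\bar n=c\,dL^{-2}\alpha^{-2s}\gtrsim n_0$. For small $c$, (3) implies $\sum_ta_t^2/\sigma^2\le c_0d/4$.

With $\varepsilon_t$ the observation noise,
$$Z:=\log\frac{P_W(y)}{Q_{\mathcal L(W,y)}(y)}=\sum_t\frac{a_t\varepsilon_t}{\sigma^2}+\sum_t\frac{a_t^2}{2\sigma^2}.$$
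Under $P_W$, the first sum is a martingale with variance at most $c_0d/4$. The second is at most $c_0d/8$. Chebyshev's inequality gives $\mathbb P(Z>c_0d/4)\le16/(c_0d)$.

Where $Z\le c_0d/4$, we have $P_W(y)\le e^{c_0d/4}\sum_{\mathcal L}Q_{\mathcal L}(y)$. Integrating over $\mathcal E$ and using (13),
$$\mathbb P(\mathcal E)\le\frac{16}{c_0d}+e^{c_0d/4}\,e^{c_0d/4}\,e^{-c_0d}\le\frac14.\qquad∎$$

### C.2 Regret caused by the hidden subspace

In the coordinates (2), suppose $x\in D$ and $|Wq|\le|q|/2$. The inequality of arithmetic and geometric means gives
$$|Ax|\le\sqrt{1-\theta^2}\sqrt{1-|q|^2}+\frac{\theta|q|}2\le1-\frac{\theta^2+|q|^2}4.\tag{14}$$

Fix $\rho\in[N^{-5/s},1/4]$ and take $\theta^2=4\rho$. Condition on $O$ and on a regular $g\in G_\rho$. Stop a given algorithm just before its first query that would violate (3), if there is one, and name the $q$-part of that query.

By Lemma 5, with probability at least $3/4$, (14) holds for all queries up to and including this one. Each of them has regret at least
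$$\Delta(1-|Ax_t|)\ge\mu\max\{\rho,|q_t|^2/4\}^s.$$
If the budget is never exceeded, then $R_T\ge\mu T\rho^s$. If it is exceeded, then $R_T\ge\mu4^{-s}\bar n\theta^{-2s}\gtrsim n_0\rho^{-s}$. Lemma 3(c) now shows that every algorithm has
$$R_T\gtrsim\min\{T\rho^s,\ n_0\rho^{-s}\}\quad\text{with probability}\gtrsim\rho^{1-s}.\tag{15}$$

### C.3 Regret caused by the unknown path

For $\nu<1$, we show that every algorithm has
$$R_T\gtrsim\sqrt T\quad\text{with probability}\gtrsim1.\tag{16}$$

Define $h$ by $Lh^\nu=\sigma/(2\sqrt T)$. Let $g_0$ and $g_1$ be independent centered stationary Gaussian processes whose spectral densities are the restrictions of $\hat\kappa$ to $|\omega|\le1/h$ and $|\omega|>1/h$. Both $g^+=g_0+g_1$ and $g^-=g_0-g_1$ have the prior law.

We have $\operatorname{Var}g_1(z)\le Ch^{2\nu}$, and the increments of $g_1$ have smaller variance than those of $g$. The first and second derivatives of $g_0$ have standard deviations $O(h^{\nu-1})$ and $O(h^{\nu-2})$. As in Lemma 1, $\mathbb E\sup_{\mathbb B}|\nabla g_0|\le Lh^{\nu-1}$, and $\sup_{\mathbb B}|g_1|\le Lh^\nu$ outside a negligible event.

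With maxima over $\mathbb B$, put
$$Z=\max g^++\max g^--2\max g_0\in[0,\,2\sup|g_1|].$$
Let $z_0$ maximize $g_0$. For $t\le h$, choose $z_1\in\mathbb B$ at distance $t$ from $z_0$, as a measurable function of $g_0$. Given $g_0$, the frequencies $|\omega|>1/t$ alone give $g_1(z_0)-g_1(z_1)$ variance at least $ct^{2\nu}$. Evaluating $g^+$ at the better of these two points yields
$$\tfrac12\mathbb EZ=\mathbb E\max g^+-\mathbb E\max g_0\ge c't^\nu-Lh^{\nu-1}t.$$
Taking $t=h(c'/2L)^{1/(1-\nu)}$ gives $\mathbb EZ\gtrsim h^\nu$. Also $Z\le2Lh^\nu$ outside a negligible event. So with probability $\gtrsim1$ we have both $Z\gtrsim T^{-1/2}$ and $\sup|g_1|\le\sigma/(2\sqrt T)$.

Condition on such $g_0,g_1$ and on $A$. The laws $\mathbb P^\pm$ of the interaction under $g^\pm$ have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. For any sequence of queries, the two regrets satisfy $R_T^++R_T^-\ge TZ$. Therefore
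$$\mathbb P^+(R_T^+\ge TZ/2)+\mathbb P^-(R_T^-\ge TZ/2)\ge1/2.$$
Averaging over $g_0,g_1,A$ and a uniform sign proves (16).

### C.4 Lower bounds in Theorems 6 and 7

If $T<n_0$, both follow from (15) with $\rho=1/4$. Assume $T\ge n_0$, and put $\rho_*=\frac14(n_0/T)^{1/(2s)}$.

Applying (15) at $\rho=1/4$ and at $\rho=\rho_*$ gives, respectively,
$$\mathbb ER_T\gtrsim n_0\qquad\text{and}\qquad\mathbb ER_T\gtrsim T\rho_*\asymp n_0(T/n_0)^{1-1/(2s)}.$$
For $\nu\ge1$, the second bound is $d\sqrt T$, which dominates $\sqrt T$. For $\nu<1$, the term $\sqrt T$ comes from (16). This proves Theorem 6.

For Theorem 7, take
$$\rho=\max\{\rho_*,\ (C\Lambda^C\delta)^{1/(1-\nu)}\},$$
with $C$ large enough that the probability in (15) exceeds $\delta$. If $C_1$ is large, then $\rho\le1/4$, and the probability in (16) also exceeds $\delta$. Since $\rho\ge\rho_*$, the bound in (15) is of order
$$n_0\rho^{-\nu}\gtrsim\min\{\sqrt{n_0T},\ n_0\delta^{-\nu/(1-\nu)}\}.$$
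The larger of this and $\sqrt T$ is $\gtrsim\mathcal Q(\delta)$. ∎

### C.5 Proof of Theorem 8

Use (2) with $\theta^{2s}=\min\{1,\bar n/n\}$. Any $n$ queries then obey (3). Name an orthonormal basis of the span of the $q$-parts of the vectors of $\hat V$. It has at most $k$ elements.

Fix a regular $g$. By Lemma 5 and Cauchy–Schwarz, with probability at least $3/4$ we have $|Wq|\le|q|/2$ on this whole span. Then (14) gives $|Ax|\le1-\theta^2/4$ on $D\cap\hat V$. By Lemma 3(a),
$$\bar\eta\ge\tfrac34\,\mathbb E\Delta(\theta^2/4)-\text{negligible}\gtrsim\min\{1,n_0/n\}^{1/s}.$$

Put $n_*=\min\{T,dT^{s/(1+s)}\}$. Either $n\ge n_*/2$, or
$$(T-n)\bar\eta\gtrsim T\min\{1,n_0/n_*\}^{1/s}\ge n_*.$$
This proves the second claim.

Finally, a nonadaptive query has $\mathbb Ef(x_t)=0$, so its expected regret is the positive constant $\mathbb E\max_{\mathbb B}g$. Each later query lies in $\hat V$ and has expected regret at least $\bar\eta$. This proves the last claim. ∎
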